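\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathrm T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sq}{\mathsf q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}

\title{Optimal training of the Gaussian covariance perceptron\\ in polynomial time, up to one label per synapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance perceptron classifies covariance matrices by a map that is bilinear in its weights. Training it is a nonconvex quadratic program, of a type that is NP-hard in general. We prove that typical instances are tractable whenever the load, the number of stored labels per synapse, is at most one. We consider Gaussian patterns, random labels, many inputs and a fixed number of output neurons. The weight vectors have unit length, and are required to be orthogonal if there are more than two. For every nonnegative convex loss of at most quadratic growth, an algorithm that is linear in the size of the data reaches the global minimum up to any fixed error. The minimum converges to the value of a convex control problem in one dimension. It follows that the maximal margin is approached in polynomial time at these loads. For all margins of at least $1.04$ standard deviations this gives the exact pattern capacity, and efficient training at every load below it. The bound of one label per synapse is sharp for the statement on all convex losses: just above it, the control problem overestimates the minimal squared loss. At zero margin we do not determine the capacity, but we store $5/2$ labels per synapse efficiently, where the classical perceptron stores at most $2$.
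\end{abstract}

\section{Introduction}

The storage capacity of a neural network says for how many random patterns suitable weights exist. It describes learning only if such weights can also be found. For the classical perceptron with nonnegative margin, training is a convex problem, so Gardner's capacity \cite{Gardner,ST} is reached by efficient algorithms.

The covariance perceptron \cite{Gilson} reads information from the covariances of time series. Dahmen, Gilson and Helias \cite{DGH} computed its capacity under the assumption of replica symmetry and found twice the classical value per synapse. They also observed that training is a nonconvex quadratically constrained quadratic program. Two of their three numerical solvers stayed well below the predicted margin, and the third fell short at high load. They left open whether the solvers miss the optimum or replica symmetry is broken. In either case one wants to know whether any efficient procedure can use the full capacity of the network.

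For spin glasses, incremental algorithms reach the ground state if the Parisi order parameter has no overlap gap \cite{Subag,Montanari}. El Alaoui and Sellke \cite{ES} and Montanari and Zhou \cite{MZ} carried this method over to nonconvex perceptrons that are linear in the weights; \cite{MZ} also reports independent work of Huang, Sellke and Sun. In \cite{ES,MZ} the absence of a gap is a hypothesis, and numerical work indicates that it can fail \cite{AMZ}. The free energy of such linear perceptrons has recently been determined rigorously \cite{OpenAI,CM}. The closest work on constraints that are nonlinear in the weights is by Montanari and Subag \cite{MS}. For the squared loss of random Gaussian equations they compute the value reached by Hessian descent. They show it to be optimal in a replica-symmetric regime, but their bounds on the true optimum do not match in general. Urbani \cite{Urbani} studied that optimum with replicas.

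Here we prove, with no hypothesis on the order parameter, that the covariance perceptron with Gaussian patterns can be trained to near-optimality in polynomial time as long as it stores at most one label per synapse. The number of outputs is fixed, and their weight vectors are taken orthogonal when there are more than two. The result holds for the margin and for every nonnegative convex loss of at most quadratic growth (Theorems \ref{thm:loss} and \ref{thm:margin}). For a single readout with $m$ inputs it covers up to $2m$ patterns, the whole range in which one classical perceptron works. The load one cannot be replaced by a larger number in the statement on all losses (Theorem \ref{thm:sharp}). The main new step is a differential inequality for the Parisi equation (Lemma \ref{lem:key}), whose constants do not depend on the loss.

\section{Model}

The network has $m$ inputs, $n\ge2$ outputs and a weight matrix $W\in\R^{n\times m}$ with rows $w_1,\dots,w_n$. It maps each of $p$ patterns $P^r$ to an output covariance,
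\[
Q^r=WP^rW^\T,\qquad P^r=c_0 1_m+\chi^r .
\]
The $\chi^r$ are independent GOE matrices: they are symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. The number $c_0\ge0$ is arbitrary and may depend on $m$. For example, $c_0=3\sqrt m$ makes all patterns positive definite with high probability. This is the Gaussian ensemble with the second cumulants retained in \cite{DGH}, in units in which our margin is the rescaled margin $\bar\kappa$ of that work. Each readout $Q^r_{ij}$, $i<j$, has an independent uniform label $\zeta^r_{ij}=\zeta^r_{ji}\in\{-1,1\}$.

We call $W$ \emph{admissible} if its rows have unit length and, in the case $n\ge3$, are mutually orthogonal. Orthogonal rows are also the saddle point used in \cite{DGH}. For a single readout, $n=2$, the angle between the rows is free. A \emph{loss} is a convex function $\phi:\R\to[0,\infty)$ with $\phi(x)\le C(1+x^2)$. The mean loss and the margin of $W$ are
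\[
\cL(W)=\frac1{p\binom n2}\sum_{r}\sum_{i<j}\phi(\zeta^r_{ij}Q^r_{ij}),\qquad
\kappa(W)=\min_{r,\,i<j}\zeta^r_{ij}Q^r_{ij}.
\]
Note that $\cL$ is in general not convex in $W$. We fix $n$ and let $m,p\to\infty$ so that the number of labels per synapse converges to the \emph{load},
\[
\frac{p\binom n2}{nm}=\frac{p(n-1)}{2m}\to\alpha\in(0,\infty).
\]
``With high probability'' (w.h.p.) refers to this limit. Running times count operations on real numbers. The algorithms, and the constants in their running times, depend on $n$, $\alpha$, the loss and the accuracy. Matrix norms are Frobenius norms unless stated otherwise.

The answer will be expressed by a control problem for one scalar readout. Let $B$ be a Brownian motion on $[0,1]$, and let $\mathcal Y_\alpha$ be the set of random variables
\begin{equation}\label{eq:control}
Y=\int_0^1b_q\,dq+\int_0^1\sqrt{2q}\,(1+\sigma_q)\,dB_q,
\qquad \E\Big[\tfrac12b_q^2+\sigma_q^2\Big]\le\frac1\alpha\quad\text{for a.e. }q,
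\end{equation}
with $b,\sigma$ predictable for the filtration of $B$. We call the inequality the \emph{budget}, and write $Z_q=\int_0^q\sqrt{2s}\,dB_s$ for the uncontrolled process, which has variance $q^2$. Define
\[
E_*(\alpha,\phi)=\min_{Y\in\mathcal Y_\alpha}\E\phi(Y),\qquad
\kappa_*(\alpha)=\max_{Y\in\mathcal Y_\alpha}\operatorname{ess\,inf}Y .
\]
Both extrema are attained, because $\mathcal Y_\alpha$ is convex and weakly compact in $L^2$.

\section{Theory of optimal training}

We first construct an algorithm that reaches $E_*$. We then introduce a Parisi functional $\cR$, show that $E_*\le\sup\cR$ if $\alpha\le1$, and show that $\sup\cR$ bounds the loss of all admissible weights from below.

\subsection{Incremental training}

\begin{proposition}\label{prop:alg}
For every $\alpha>0$, loss $\phi$ and $\epsilon>0$, an algorithm with $O(pm^2)$ operations returns w.h.p.\ a matrix $W$ with orthonormal rows and $\cL(W)\le E_*(\alpha,\phi)+\epsilon$.
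\end{proposition}

As in \cite{Subag,Montanari}, each weight vector will be a sum of many orthogonal directions. The next lemma shows that the entries of the patterns in these directions can be shifted in a prescribed way. Its proof uses Gaussian conditioning as in \cite{Bolthausen}.

\begin{lemma}\label{lem:plant}
Fix $b_0<T$. Let $\zeta$ be the labels of one pattern, and let $G=(G_{ab})_{1\le a<b\le T}$ be independent standard Gaussians. For $a<b$ let $h_{ab}$ be a continuous function, of at most linear growth, of $\zeta$ and $(G_{a'b'})_{b'<b}$. Put $h_{ab}=0$ for $a\ge b$. Suppose that $h_{ab}=0$ for $b\le b_0$, and that
\begin{equation}\label{eq:orth}
\E\sum_ah_{ab}h_{ab'}=\delta_{bb'}\lim\frac mp\qquad(b,b'>b_0).
\end{equation}
With $O(pm^2)$ operations and $O(p)$ evaluations of $h$ one can find orthonormal $e_1,\dots,e_T\in\R^m$ such that, for $a<b$,
\[
\frac1p\sum_r\big(e_a^\T\chi^re_b-G^r_{ab}-h_{ab}(\zeta^r,G^r)\big)^2\to0\quad\text{in probability}.
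\]
Here the $G^r$ are suitably coupled independent copies of $G$, independent of the labels.
\end{lemma}

\begin{proof}
For $b\le b_0$ take coordinate vectors. After each step $b$ record $\hat G^r_{ab}=e_a^\T\chi^re_b-h_{ab}(\zeta^r,\hat G^r)$ for $a<b$. At a step $b>b_0$, form the vector $(h_{ab}(\zeta^r,\hat G^r))_{r,a}$, orthogonalize it against the vectors formed in earlier steps, and normalize it. Call the result $\hat h_b$. Let $\Pi$ be the projection onto $\{e_1,\dots,e_{b-1}\}^\perp$, and let $A$ be the matrix with rows $\Pi\chi^re_a$, $r\le p$, $a<b$. Set $x=A^\T\hat h_b$ and $e_b=x/|x|$.

We claim the following, conditionally on everything recorded before step $b$. On the range of $\Pi$, the blocks $\Pi\chi^r\Pi$ are independent GOE matrices. Independently of them, $A$ is a standard Gaussian matrix whose columns have been projected orthogonally to the earlier $\hat h_{b'}$. This is clear for $b=b_0+1$. If it holds for $b$, then $x$ is standard Gaussian in the range of $\Pi$, and
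\[
A=\hat h_bx^\T+\Pi'\tilde A .
\]
Here $\tilde A$ is standard Gaussian and independent of $x$, and $\Pi'$ projects orthogonally to all $\hat h_{b'}$ with $b'\le b$. The step reveals only $x$ and $Ae_b$, so the restriction of $\tilde A$ to $e_b^\perp$ stays independent of the record. The new rows, with $a=b$, come from the GOE blocks. This proves the claim for $b+1$.

Put $(G^r_{ab})_{r,a}=\tilde Ae_b$, and $G^r_{ab}=\hat G^r_{ab}$ for $b\le b_0$. Then
\[
(e_a^\T\chi^re_b)_{r,a}=Ae_b=|x|\,\hat h_b+(G^r_{ab})_{r,a}+O(1)
\]
in norm, in probability. Suppose that $\hat G-G$ has norm $o(\sqrt p)$ before step $b$. By continuity and linear growth, the same holds for $h_{\cdot b}(\zeta,\hat G)-h_{\cdot b}(\zeta,G)$. By \eqref{eq:orth}, the law of large numbers and $|x|^2/m\to1$, we get $|x|\hat h_b=h_{\cdot b}(\zeta,G)+o(\sqrt p)$. This closes the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alg}]
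Take an optimal $Y$ and a large power $K$ of $2$. Let $\xi_k=\sqrt K(B_{k/K}-B_{(k-1)/K})$. Average the controls over the $k$th interval and take the conditional expectation given $\xi_1,\dots,\xi_{k-1}$. This preserves the budget by Jensen's inequality, and converges to $(b,\sigma)$ in $L^2$ by martingale convergence. After a further approximation we obtain bounded, continuous, piecewise linear functions $b_k,\sigma_k$ of $\xi_1,\dots,\xi_{k-1}$ that obey the budget and for which
\begin{equation}\label{eq:discrete}
\frac1K\sum_{k=1}^K\big(b_k+\sqrt{2k}\,(1+\sigma_k)\xi_k\big)
\end{equation}
is as close to $Y$ in $L^2$ as we wish. Choose numbers $c_k$ with $\E[\frac12b_k^2+\sigma_k^2]+\frac12c_k^2=1/\alpha$.

We apply Lemma \ref{lem:plant} with indices $(k,i)$, $0\le k\le K$, $1\le i\le n$, in lexicographic order, and with $b_0=2n$. For each pair $\{i,j\}$ put
\[
\xi_k^{ij}=\frac{\zeta_{ij}}{\sqrt{2k}}\sum_{l<k}\big(G_{(l,i),(k,j)}+G_{(l,j),(k,i)}\big),\qquad 1\le k\le K .
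\]
These are independent standard Gaussians, independent of $\zeta$. For $i\ne j$ and $1\le k<K$, evaluate $b_k,\sigma_k$ at $\xi^{ij}$ and set
\[
h_{(l,i),(k+1,j)}=\frac{\zeta_{ij}\,\sigma_k\xi^{ij}_k}{\sqrt{2k}}\quad(l<k),\qquad
h_{(k,i),(k+1,j)}=\frac{\zeta_{ij}\,(b_k+c_k\xi^{ij}_k)}2 .
\]
All other $h_{ab}$ are zero. The column $(k+1,j)$ has mean squared norm $(n-1)/(2\alpha)=\lim m/p$. Columns with $j\ne j'$ are orthogonal because of the factor $\zeta_{ij}\zeta_{ij'}$. Columns with $j=j'$ and $k<k'$ are orthogonal because every nonzero product contains the independent factor $\xi^{ij}_{k'}$. So \eqref{eq:orth} holds.

The vectors $w_i=(K+1)^{-1/2}\sum_ke_{(k,i)}$ are orthonormal, so $c_0$ drops out of $Q_{ij}$. Up to an error that vanishes in mean square over the patterns, $\zeta_{ij}Q_{ij}$ equals
\[
\frac1{K+1}\Big[\sum_{k=1}^K\sqrt{2k}\,\xi^{ij}_k+\sum_{k=1}^{K-1}\big(\sqrt{2k}\,\sigma_k\xi^{ij}_k+b_k+c_k\xi^{ij}_k\big)+\zeta_{ij}\sum_{k=0}^KG_{(k,i),(k,j)}\Big].
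\]
This differs from \eqref{eq:discrete} by $O(K^{-1/2})$ in $L^2$. Since $\phi$ is continuous and grows at most quadratically, the law of large numbers finishes the proof.
\end{proof}

\subsection{Functional order parameter}

For the rest of this section the loss is \emph{regular}, meaning smooth with bounded derivatives of every order $j\ge1$. Let $\cK$ be the cone of concave nonincreasing functions $\lambda:[0,1)\to(0,\infty)$, as in spherical spin glasses at zero temperature \cite{JT2}. Put $L=\lambda(1^-)$, and let $\gamma=-\lambda'$ be minus the right derivative. It is nonnegative and nondecreasing. Its Stieltjes measure $d\gamma$ includes an atom $\gamma(0)$ at $0$. Replica symmetry corresponds to $\gamma=0$. Writing $F_j=\partial_x^jF$, let $F=F^\lambda$ solve
\begin{equation}\label{eq:pde}
\partial_qF+q\,(F_2-\gamma F_1^2)=0,\qquad F(1,x)=\min_y\Big[\phi(y)+\frac{(x-y)^2}{4L}\Big],
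\end{equation}
with $F(1,\cdot)=\phi$ if $L=0$. The Parisi functional is
\[
\cR(\lambda)=F^\lambda(0,0)-\frac1{2\alpha}\int_0^1\frac{dq}{\lambda(q)} .
\]
Let $dX_q=-2q\gamma F_1(q,X_q)\,dq+dZ_q$ with $X_0=0$. Inside expectations, $F_j$ means $F_j(q,X_q)$. Define
\[
N(q)=\E F_1^2+2q^2\,\E F_2^2 .
\]
The following facts are of a standard kind \cite{AC,JT1}.

\begin{lemma}\label{lem:pde}
(a) $F$ is convex in $x$, and all $F_j$, $j\ge1$, are bounded and continuous. Moreover $|F_1|\le\|\phi'\|_\infty$, $F_2\le\|\phi''\|_\infty$ and $2q\lambda F_2\le1$.

(b) The variable $Y^\lambda=X_1-2LF_1(1,X_1)$ is given by the integrals in \eqref{eq:control}, with $\E[\frac12b_q^2+\sigma_q^2]=2\lambda^2N$. Moreover $F(0,0)=\E\phi(Y^\lambda)+\int\lambda N$.

(c) For $\tilde\lambda\in\cK$ we have $F^{\tilde\lambda}(0,0)\ge F^\lambda(0,0)-\int(\tilde\lambda-\lambda)N$. In particular, $F^\lambda(0,0)$ is Lipschitz in $\lambda\in L^1$.
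\end{lemma}

\begin{proof}
(a) Let $\gamma$ first be a step function. Across a step $[q,q']$ the solution evolves by the Cole--Hopf operator with $\tau=q'^2-q^2$. By the Bou\'e--Dupuis formula \cite{BD}, this operator is
\begin{equation}\label{eq:BD}
\mathcal T_{\gamma,\tau}f(x)=-\frac1\gamma\ln\E e^{-\gamma f(x+\sqrt\tau B_1)}
=\inf_a\E\Big[f\Big(x+\sqrt\tau B_1-\gamma\tau\!\int_0^1\!a\Big)+\frac{\gamma\tau}2\int_0^1\!a^2\Big],
\end{equation}
where $a$ ranges over adapted processes, and $\gamma=0$ is understood as a limit. The last expectation is jointly convex in $(x,a)$ if $f$ is convex. So $F$ is convex. The terminal condition has $F_1=\phi'(y)$ and $F_2=\phi''(y)/(1+2L\phi''(y))$, where $x=y+2L\phi'(y)$, and its derivatives are bounded. By It\^o's formula, along $X$ started at any point,
\begin{equation}\label{eq:ito}
dF_j=q\gamma\sum_{i=1}^{j-1}\binom ji F_{i+1}F_{j-i+1}\,dq+\sqrt{2q}\,F_{j+1}\,dB .
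\end{equation}
So $F_1$ is a martingale and $F_2$ a submartingale, which gives the first two bounds. For a start at time $q$ and $s\ge q$ we have $\partial_s\E F_2\ge2q\gamma(\E F_2)^2$. Hence $1/F_2(q,x)\ge2L+2q\int_q^1\gamma\ge2q\lambda(q)$. For $j\ge3$ the drift is affine in $F_j$. Induction and Gr\"onwall's inequality therefore bound $F_j$ in terms of $j$, $\phi$ and $\lambda(0)$ only.

By the maximum principle, changing $\gamma$ to $\tilde\gamma$ changes $F$ by at most $\|\phi'\|_\infty^2\|\gamma-\tilde\gamma\|_{L^1}$. Approximation by step functions thus defines $F$ for all $\lambda\in\cK$. Each $F_j$ converges uniformly, by the bounds on the higher derivatives, and \eqref{eq:ito} persists.

(b) Let $M_q=F_1(q,X_q)$. Then
\[
d(X-2q\lambda M)=-2\lambda M\,dq+\sqrt{2q}\,(1-2q\lambda F_2)\,dB,
\]
which is the first claim. Let $\nu=\gamma\,dq+L\delta_1$. It\^o's formula and $F(1,X_1)=\phi(Y^\lambda)+LM_1^2$ give $F(0,0)=\E\phi(Y^\lambda)+\int q\,\E M_q^2\,d\nu$. Since $(q\,\E M_q^2)'=N$, the last integral is $\int\lambda N$.

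(c) We have $M_1=\phi'(Y^\lambda)$ and $Y^\lambda=Z_1-\int2qM_q\,d\nu$. By convexity, $\phi(Y^{\tilde\lambda})\ge\phi(Y^\lambda)+M_1(Y^{\tilde\lambda}-Y^\lambda)$. With (b) and the martingale property this gives
\[
F^{\tilde\lambda}(0,0)\ge\E\phi(Y^\lambda)+2\int q\,\E M_q^2\,d\nu+\int q\,\E[\tilde M_q^2-2M_q\tilde M_q]\,d\tilde\nu .
\]
Now use $\tilde M^2-2M\tilde M\ge-M^2$. The Lipschitz property follows because $N$ is bounded uniformly in $\lambda$.
\end{proof}

\subsection{Marginal stability at all overlaps}

By Lemma \ref{lem:pde}(b), an order parameter yields a training algorithm if $2\lambda^2N\le1/\alpha$ at every $q$. Optimality of $\lambda$ gives this directly only on the support of $d\gamma$. The next lemma controls the gaps of the support.

\begin{lemma}\label{lem:key}
Let $\lambda\in\cK$, $\epsilon\ge0$ and $\omega=2\lambda^2(N+\epsilon)$. On every open interval on which $\gamma$ is constant, $N$ is nondecreasing and
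\begin{equation}\label{eq:key}
\omega''\ge\frac{2\gamma^2}{\lambda^2}\,(\omega-1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Derivatives of $\omega$.} Put
\[
A_0=\E F_1^2,\quad A_1=\E F_2^2,\quad A_2=\E[F_3^2+2\gamma F_2^3],\quad A_3=\E[F_4^2+12\gamma F_2F_3^2+6\gamma^2F_2^4].
\]
By \eqref{eq:ito}, the drifts of $F_1,F_2,F_3$ are $0$, $2q\gamma F_2^2$ and $6q\gamma F_2F_3$. As $\gamma$ is constant, $A_i'=2qA_{i+1}$ for $i=0,1,2$. Hence
\[
N'=6qA_1+4q^3A_2\ge0,\qquad N''=6A_1+24q^2A_2+8q^4A_3 .
\]
Fix $q$. Let $g=q\gamma/\lambda$ and $u(y)=2q\lambda F_2(q,qy)$, and evaluate $u$ and its derivatives at $y=X_q/q$. By Lemma \ref{lem:pde}(a), $0\le u\le1$. In these variables
\begin{align*}
2\lambda^2qN'&=\E[3u^2+2u'^2+2gu^3],\\
2\lambda^2q^2N''&=\E[3u^2+12u'^2+12gu^3+4u''^2+24guu'^2+6g^2u^4].
\end{align*}
We have $q^2\omega''=2\lambda^2q^2N''-4g\cdot2\lambda^2qN'+2g^2\omega$, and therefore
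\begin{equation}\label{eq:second}
q^2\omega''-2g^2(\omega-1)=\E\big[\mathcal P(u)+(12-8g+24gu)u'^2+4u''^2\big],
\end{equation}
where
\begin{align*}
\mathcal P(u)&=3u^2-12gu^2(1-u)+g^2(6u^4-8u^3+2)\\
&=3u^2\big(1-2g(1-u)\big)^2+2g^2(1-u)^3(1+3u).
\end{align*}
The only negative term in \eqref{eq:second} is $-8gu'^2$. We compensate it by an integration by parts against the law of $X_q$.

\emph{The law of $X_q$.} By \eqref{eq:pde}, $dF(s,Z_s)=F_1\,dZ_s+s\gamma F_1^2\,ds$. So the Girsanov density of $X$ with respect to $Z$ on $[0,q]$ is
\[
\exp\Big(-\int_0^q\gamma(s)\,dF(s,Z_s)\Big)=\exp\Big(-\gamma(q)F(q,Z_q)+\int_{[0,q]}F(s,Z_s)\,d\gamma(s)\Big).
\]
Given $Z_q=x$, we have $Z_s=(s/q)^2x+Z^\circ_s$, with a bridge $Z^\circ$ that does not depend on $x$. Since $F$ is convex and $d\gamma\ge0$, the conditional expectation of $\exp\int F\,d\gamma$ is a mixture of log-convex functions of $x$. It is therefore log-convex. It follows that $X_q/q$ has a smooth density $e^{-\mathcal V}$ with
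\begin{equation}\label{eq:curv}
\mathcal V''\le1+q^2\gamma F_2=1+\tfrac12gu .
\end{equation}
The functions $\mathcal V'(y)-y$ and $\mathcal V''$ are bounded, so no boundary terms appear below.

\emph{Integration by parts.} Let $D=u''-\mathcal V'u'$. Then $\E D^2=\E[u''^2+\mathcal V''u'^2]$ and $\E[(1-u)^2D]=2\E[(1-u)u'^2]$. Expanding $\E(2D-g(1-u)^2)^2\ge0$ and using \eqref{eq:curv}, we obtain
\[
4\,\E u''^2\ge\E\big[(8g-10gu-4)u'^2-g^2(1-u)^4\big].
\]
So the right side of \eqref{eq:second} is at least
\[
\E\big[g^2(1-u)^3(1+7u)+(8+14gu)u'^2\big]\ge0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:nogap}
If $\alpha\le1$ and $\phi$ is regular, then $E_*(\alpha,\phi)\le\sup_\cK\cR$.
\end{proposition}

\begin{proof}
Fix $\epsilon>0$ and maximize $\cR_\epsilon(\lambda)=\cR(\lambda)-\epsilon\int\lambda$ over $\cK$. We have $F^\lambda(0,0)\le\E\phi(Z_1)$ and $\int\lambda\ge\lambda(0)/2$, so maximizing sequences are uniformly bounded. Helly's theorem, Lemma \ref{lem:pde}(c) and Fatou's lemma give a maximizer $\lambda$. Put
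\[
\Delta=\frac1{2\alpha\lambda^2}-N-\epsilon=\frac{1/\alpha-\omega}{2\lambda^2}.
\]
Compare $\lambda$ with $\lambda+t\psi$, $\psi\in\cK$, and with $(1\pm t)\lambda$, using Lemma \ref{lem:pde}(c). As $t\downarrow0$, monotone convergence gives
\[
\int\psi\Delta\le0\quad(\psi\in\cK),\qquad\int\lambda\Delta=0 .
\]
The choice $\psi=1$ shows that $\int\lambda^{-2}<\infty$. Let $J(a)=\int_0^1(1-\max(q,a))\Delta(q)\,dq$. Then $J\le0$, $J(1)=0$, $J'(a)=-\int_0^a\Delta$ and $J''=-\Delta$. Since $\lambda(q)=L+\int(1-\max(q,a))\,d\gamma(a)$, the identity $\int\lambda\Delta=0$ implies
\[
L\int\Delta=0,\qquad J=0\ \text{ on the support of }d\gamma .
\]

Suppose that $L=0$. Then $\Delta>0$ near $1$, because $N$ is bounded. On some interval $(a,1)$ the function $J$ is then strictly concave and nonpositive, so it has at most one zero there. Hence $\gamma$ is bounded and $\lambda\le C(1-q)$, which contradicts $\int\lambda^{-2}<\infty$. Thus $L>0$, $\Delta$ is continuous on $[0,1]$, and $J'(0)=J'(1)=0$. At every zero of $J$ in $[0,1]$ we now have $J'=0$, and so $J''\le0$. Therefore $\omega\le1/\alpha$ on the support of $d\gamma$ and at $q=1$.

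Suppose that the set $\{\omega>1/\alpha\}$ has a component, with endpoints $a<a'$. Then $\gamma$ is constant on it, and $\omega(a')=1/\alpha$. If it contains $0$, then $\gamma=0$ on it, so $\omega$ is nondecreasing, which is impossible. Otherwise $\omega(a)=1/\alpha$ as well. But $\omega>1/\alpha\ge1$ on $(a,a')$, so $\omega$ is convex there by \eqref{eq:key}. This is again impossible. Hence $\omega\le1/\alpha$ everywhere. In fact $\omega\equiv1/\alpha$, since $\int\Delta=0$.

By Lemma \ref{lem:pde}(b) we get $Y^\lambda\in\mathcal Y_\alpha$. With $\int\lambda\Delta=0$ this gives
\[
E_*\le\E\phi(Y^\lambda)=\cR(\lambda)+\epsilon\int\lambda .
\]
Finally $\epsilon\int\lambda\le\sup\cR-\sup\cR_\epsilon$, which tends to $0$ with $\epsilon$.
\end{proof}

\subsection{Lower bound on the loss}

We need an interpolation bound with matrix-valued overlaps. Fix $k\ge1$ and put $x_j=(j+1)/(k+2)$ for $0\le j\le k+1$. Attach independent random variables to the levels $0,\dots,k+1$, and let $\E_j$ integrate over level $j$. For a function $H_{k+1}$ of all these variables define
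\begin{equation}\label{eq:nested}
H_{j-1}=x_j^{-1}\ln\E_je^{x_jH_j},\qquad j=k+1,\dots,0 .
\end{equation}
We call the number $H_{-1}$ the \emph{nested average} of $H_{k+1}$.

Let $f,f_1,f_2,\dots$ be i.i.d.\ random functions on symmetric $n\times n$ matrices, independent of the $\chi^r$. They are drawn from a finite set of smooth, nonpositive, bounded functions with bounded derivatives. A \emph{path} is a sequence of symmetric matrices $0=\sq_{-1}\preceq\sq_0\preceq\dots\preceq\sq_{k+1}=1_n$. To it we associate centered Gaussian symmetric matrices $\Gamma_j$ with independent increments and
\[
\E\,\tr(A\Gamma_j)\tr(A'\Gamma_j)=2\tr(A\sq_jA'\sq_j)\qquad(A,A'\text{ symmetric}).
\]
Let $V(\sq)$ be the nested average of $f(\Gamma_{k+1})$, with $\Gamma_j-\Gamma_{j-1}$ at level $j$ and $f$ at level $0$. If $\sq_k\prec1_n$, let
\[
\Lambda_j=\sum_{\ell=j+1}^{k+1}x_\ell(\sq_\ell-\sq_{\ell-1}),\qquad
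S(\sq)=\sum_{j=0}^k\frac1{2x_j}\ln\frac{\det\Lambda_{j-1}}{\det\Lambda_j}.
\]
Let $dU$ be the uniform probability measure on $\{U\in\R^{n\times m}:UU^\T=1_n\}$.

\begin{lemma}\label{lem:interp}
For every path with $\sq_k\prec1_n$, w.h.p.
\[
\ln\int\exp\Big(\sum_rf_r(U\chi^rU^\T)\Big)dU\le mS(\sq)+pV(\sq)+Cp\,k^{-1/2},
\]
where $C$ depends only on $n$ and on the bounds for $f$ and $\nabla f$.
\end{lemma}

The proof is in Section \ref{app:interp}.

\begin{proposition}\label{prop:lower}
For every $\alpha>0$, regular loss, $\lambda\in\cK$ and $\epsilon>0$, w.h.p.\ all admissible $W$ satisfy $\cL(W)\ge\cR(\lambda)-\epsilon$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:pde}(c), adding a small constant to $\lambda$ and then approximating $\gamma$, we may assume that $L>0$ and that $\gamma$ is a step function with positive rational values. For a large integer $\beta$ put $t_*=1-L/\beta$. Let $\gamma_\beta=\gamma$ on $[0,t_*)$ and $\gamma_\beta=\beta$ on $[t_*,1]$, and let $\lambda_\beta(t)=\int_t^1\gamma_\beta$. As $\beta\to\infty$,
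\begin{equation}\label{eq:beta}
F^{\lambda_\beta}(0,0)-\frac1{2\alpha}\int_0^{t_*}\frac{dt}{\lambda_\beta}\to\cR(\lambda).
\end{equation}
A union bound over nets of three unit spheres shows that w.h.p.
\begin{equation}\label{eq:inj}
\sup_{|x|=|y|=1}\sum_r(x^\T\chi^ry)^2\le Cp .
\end{equation}

\emph{Orthonormal rows.} By \eqref{eq:inj}, $\cL(U)$ is $C$-Lipschitz. A ball of radius $1/\beta$ has $dU$-measure at least $(C\beta)^{-nm}$. With $f_r(\Gamma)=-\beta\sum_{i<j}\phi(\zeta^r_{ij}\Gamma_{ij})$ it follows that
\begin{equation}\label{eq:vol}
\ln\int\exp\Big(\sum_rf_r(U\chi^rU^\T)\Big)dU\ge-\beta p\tbinom n2\min_U\cL(U)-Cm\ln\beta .
\end{equation}
Take $k$ such that all values of $\gamma/\beta$ lie in $\{x_1,\dots,x_k\}$. Put $t_j=\sup\{t:\gamma_\beta(t)\le\beta x_j\}$, with $\sup\emptyset=0$, and $\sq_j=t_j1_n$. Then $\Lambda_j=\beta^{-1}\lambda_\beta(t_j)1_n$, and the off-diagonal entries of $\Gamma_j$ are independent copies of $Z_{t_j}$. The recursion \eqref{eq:nested} is the Cole--Hopf recursion \eqref{eq:BD}. Hence
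\begin{equation}\label{eq:SV}
S=\frac{n\beta}2\int_0^{t_*}\frac{dt}{\lambda_\beta},\qquad V=-\beta\tbinom n2F^{\lambda_\beta}(0,0).
\end{equation}
To use Lemma \ref{lem:interp}, replace $f_r$ by a smooth bounded truncation between $f_r$ and $0$. This only increases the left side of \eqref{eq:vol}. The number $S$, and the recursion for given labels, do not depend on $k$. We let $m\to\infty$, then $k\to\infty$, and then remove the truncation by monotone convergence. Dividing by $\beta p\binom n2\sim\beta\alpha nm$ and using \eqref{eq:beta} gives the claim.

\emph{Two rows at an arbitrary angle.} Let $c=w_1\cdot w_2$. We may assume $c\ge0$, since changing the signs of $w_2$ and of all labels preserves the law of the problem. Write $w_{1,2}=\sqrt{(1+c)/2}\,U_1\pm\sqrt{(1-c)/2}\,U_2$ with orthonormal $U_1,U_2$. With $\Gamma=U\chi^rU^\T$ and $\theta=c_0c$,
\[
Q^r_{12}=\theta+\tfrac12\big[(1+c)\Gamma_{11}-(1-c)\Gamma_{22}\big].
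\]
We treat $\theta$ as a free parameter. For constant $\phi$ there is nothing to prove. Otherwise, \eqref{eq:inj} gives w.h.p.\ $\cL\ge\frac13(\phi(\theta)+\phi(-\theta))-C$, so only bounded $\theta$ matter. By \eqref{eq:inj} and a finite net, it suffices to treat fixed $\theta$ and fixed $c\in[0,1)$. Take $\beta$ so large that $t_*>c$.

Let $q_\pm(t)=t\pm\min(t,c)$. Let $\tilde\gamma=\gamma_\beta/2$ on $[0,c)$ and $\tilde\gamma=\gamma_\beta$ on $[c,1]$. This function is still nondecreasing. Define $k$ and $t_j$ from $\tilde\gamma$ as above, and put
\[
\sq_j=\operatorname{diag}\Big(\frac{q_+(t_j)}{1+c},\frac{q_-(t_j)}{1-c}\Big),\quad\text{so that}\quad
\beta\Lambda_j=\operatorname{diag}\Big(\frac{\lambda_\beta(t_j)}{1+c},\frac{\lambda_\beta(\max(t_j,c))}{1-c}\Big).
\]
Then $S=\frac\beta2\int_0^{t_*}(dq_++dq_-)/\lambda_\beta$, which is the value in \eqref{eq:SV}.

The readout at time $t$ now has variance $t^2+\min(t,c)^2$. So before time $c$ each operator $\mathcal T_{\gamma,\tau}$ is replaced by $\mathcal T_{\gamma/2,2\tau}$, and afterwards nothing changes. For convex $f$ we have $\mathcal T_{\gamma/2,2\tau}f\ge\mathcal T_{\gamma,\tau}f$. Indeed, in \eqref{eq:BD} the product $\gamma\tau$ is unchanged and the noise can be written $\sqrt\tau(B+B')$ with an independent copy $B'$. Conditioning on $B$ and Jensen's inequality give the comparison. The operators are monotone, and as $k\to\infty$ level $0$ becomes a plain average over the label. By convexity of $F$, the limit of $-V/\beta$ is therefore at least
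\[
\tfrac12\big[F^{\lambda_\beta}(0,\theta)+F^{\lambda_\beta}(0,-\theta)\big]\ge F^{\lambda_\beta}(0,0).
\]
We conclude as before.
\end{proof}

\section{Results}

All statements refer to the Gaussian patterns, the losses and the admissible weights of Section 2, with $n$ fixed.

\subsection*{Up to one label per synapse, the global minimum is approached in linear time.}

\begin{theorem}\label{thm:loss}
Let $\alpha\le1$ and let $\phi$ be any loss. Then
\[
\min_{W\ \mathrm{admissible}}\cL(W)\to E_*(\alpha,\phi)\quad\text{in probability}.
\]
For every $\epsilon>0$, an algorithm with $O(pm^2)$ operations returns w.h.p.\ admissible weights whose loss is within $\epsilon$ of the global minimum.
\end{theorem}

\begin{proof}
Proposition \ref{prop:alg} gives the algorithm and the upper bound. For regular losses the lower bound follows from Propositions \ref{prop:nogap} and \ref{prop:lower}. A Lipschitz loss is a uniform limit of regular ones, by mollification. A general loss is an increasing limit of Lipschitz losses $\phi_j$. The sets $\{Y\in\mathcal Y_\alpha:\E\phi_j(Y)\le t\}$ are nested and weakly compact, so $E_*(\alpha,\phi_j)\uparrow E_*(\alpha,\phi)$.
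\end{proof}

\subsection*{At these loads the maximal margin is approached in polynomial time.}

We first record two bounds on $\kappa_*$. For the lower bound, let $\rho=\mathbb P(Z_1<-\theta)$ and choose
\[
\sigma_q=-\mathbb P(Z_1<-\theta\mid Z_q),\qquad b_q=\sqrt{2\rho(1-\rho)(1-q^2)} .
\]
The Hermite expansion gives $\E\sigma_q^2\le\rho^2+\rho(1-\rho)q^2$, so the budget holds with $\alpha=1/\rho$. Also $\int\sigma\,dZ=(-\theta-Z_1)_+-\E(-\theta-Z_1)_+$. Hence
\begin{equation}\label{eq:explicit}
\kappa_*(1/\rho)\ge\frac\pi4\sqrt{2\rho(1-\rho)}-\theta-\E(Z_1-\theta)_+ .
\end{equation}
Since $\E Y\le\sqrt{2/\alpha}$, the value $\kappa_*(\alpha)$ is finite for all $\alpha$. It is concave and nondecreasing in $\alpha^{-1/2}$, because $Y$ is affine in $(b,\sigma)$. The control $\sigma=-1$ with constant $b$ shows that it is unbounded as $\alpha\to0$. So $\kappa_*$ is continuous and strictly decreasing. We denote its inverse by $\alpha_*$.

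For the upper bound, let $I(\kappa)=\E(\kappa-Z_1)_+^2$, so that $1/I(\kappa)$ is Gardner's capacity for $\kappa\ge0$. Let $M$ be the martingale with $M_1=(\kappa-Z_1)_+$. If $Y\in\mathcal Y_\alpha$ and $Y\ge\kappa$, two uses of the Cauchy--Schwarz inequality give
\[
I(\kappa)\le\E M_1(Y-Z_1)\le\frac1{\sqrt\alpha}\int_0^1\sqrt{2\,(q\,\E M_q^2)'}\,dq<\sqrt{2I(\kappa)/\alpha}.
\]
The last inequality is strict because $\E M_q^2$ is not constant. Thus
\begin{equation}\label{eq:RS}
\alpha_*(\kappa)<2/I(\kappa).
\end{equation}
Since $I(1.04)=2.01\ldots>2$, we get $\kappa_*(1)<1.04$.

\begin{theorem}\label{thm:margin}
(a) For every $\alpha>0$ and $\kappa<\kappa_*(\alpha)$, a polynomial-time algorithm returns w.h.p.\ admissible weights with $\kappa(W)\ge\kappa$.

(b) If $\alpha\le1$, the maximum of $\kappa(W)$ over admissible $W$ converges to $\kappa_*(\alpha)$ in probability.

(c) For every $\kappa>\kappa_*(1)$, in particular for $\kappa\ge1.04$, the pattern capacity is asymptotic to $2m\,\alpha_*(\kappa)/(n-1)$. At every load below $\alpha_*(\kappa)$, weights with margin $\kappa$ are found w.h.p.\ in polynomial time. At every load above it, w.h.p.\ no admissible weights have margin $\kappa$.
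\end{theorem}

\begin{proof}
Part (a) follows from Proposition \ref{prop:alg} and a correction of the remaining errors, which is given in Section \ref{app:round}. If $\kappa>\kappa_*(\alpha)$, then $E_*(\alpha,(\kappa-x)_+)>0$, because the minimum is attained. For $\alpha\le1$, Theorem \ref{thm:loss} then shows that w.h.p.\ no admissible $W$ has margin $\kappa$. This proves (b). Part (c) follows, since $\alpha_*(\kappa)<1$ and adding patterns cannot increase the margin.
\end{proof}

The right side of \eqref{eq:RS} is the replica-symmetric capacity of \cite{DGH}. In the range of part (c), the dependence on $m$ and $n$ predicted there is therefore exact, and the true prefactor is strictly smaller.

\subsection*{At zero margin, efficient training beats the classical capacity per synapse.}

Take $\rho=2/5$ in \eqref{eq:explicit}. Then $\theta=0.2533\ldots$ and $\E(Z_1-\theta)_+=0.2850\ldots$, while the first term is $0.5441\ldots$. So $\kappa_*(5/2)>0$. By Theorem \ref{thm:margin}(a), $5/2$ labels per synapse are stored without error in polynomial time. For a single readout these are $5m$ patterns. The classical perceptron stores at most $2$ labels per synapse, whatever the algorithm. We have not optimized the constant $5/2$.

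\subsection*{The threshold of one label per synapse is sharp.}

\begin{theorem}\label{thm:sharp}
Let $n=2$ and $\phi(x)=x^2$. There is $\alpha_1>1$ such that, for $1<\alpha<\alpha_1$, w.h.p.
\[
\min_{W\ \mathrm{admissible}}\cL(W)<\tfrac12E_*(\alpha,\phi).
\]
\end{theorem}

\begin{proof}
Put $\eta=1-\alpha^{-1/2}$ and $h=\eta^2/8$. For $Y\in\mathcal Y_\alpha$ the budget gives
\[
\E[(B_1-B_{1-h})Y]\ge h(\eta-\sqrt{2h})=h\eta/2 .
\]
By the Cauchy--Schwarz inequality, $E_*\ge\eta^4/32$.

Let $\delta=2(2/3)^{1/(\alpha-1)}$, with $\alpha$ so close to $1$ that $\delta\le1$. Let $\cZ=\int\exp(-p\cL(U)/(2\delta))\,dU$. Two frames with overlap $R=UU'^\T$ have readouts with correlation $t=R_{11}R_{22}+R_{12}R_{21}$. Hence
\[
\E\cZ=(1+1/\delta)^{-p/2},\qquad\frac{\E\cZ^2}{(\E\cZ)^2}=\E(1-y^2)^{-p/2},\qquad y=\frac{|t|}{1+\delta}.
\]
As a corner of a uniform orthogonal matrix, $R$ has density $O(m^2)\det(1_2-RR^\T)^{(m-5)/2}$. Moreover $\det(1_2-RR^\T)\le(1-|R|^2/2)^2\le(1-y)^2$. The function $\ln(1+y)+(\alpha-1)\ln(1-y^2)$ is concave and vanishes at $0$. At $y=1/(1+\delta)$ it is at least $\ln\frac32+(\alpha-1)\ln\frac\delta2=0$. So $1-y\le(1-y^2)^\alpha$ on the whole range. Since $p/2\sim\alpha m$, we get $\E\cZ^2\le e^{o(m)}(\E\cZ)^2$.

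By the Paley--Zygmund inequality, $\cZ\ge\E\cZ/2$ with probability $e^{-o(m)}$. On this event $\min_U\cL(U)\le\delta\ln(1+1/\delta)+o(1)$. The square root of $\min_U\cL(U)$ is an $O(p^{-1/2})$-Lipschitz function of the Gaussian entries. By Gaussian concentration the same bound holds w.h.p. As $\alpha\downarrow1$ this bound is exponentially small in $1/(\alpha-1)$, whereas $\eta^4$ is of order $(\alpha-1)^4$.
\end{proof}

\section{Discussion}

In the setting of Section 2, the nonconvexity of the covariance perceptron is no obstacle to training as long as there are at least as many synapses as labels. This answers the question of \cite{DGH} in that range. The replica-symmetric margin is too large, but the true optimum can be approached efficiently. The restriction on the load enters in one place only. A violation of the budget requires $\omega>1/\alpha$ inside a gap of the order parameter, and Lemma \ref{lem:key} makes $\omega$ convex there as soon as $\omega>1$.

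The algorithm has a partly Hebbian form. Each new direction for neuron $j$ is built from the vectors $P^re_{(l,i)}$, which are covariances between the inputs and parts of the output of another neuron $i$. The orthogonalization steps, however, are not local.

Several questions remain open. For $\alpha>1$ we prove only that every margin below $\kappa_*(\alpha)$ is achievable, so the capacity at zero margin is not determined here. Theorem \ref{thm:sharp} concerns the squared loss and does not exclude that $\kappa_*$ stays exact at higher load. Nor does it show that every efficient algorithm fails there. We have also not treated the sparse non-Gaussian patterns of \cite{DGH}, non-orthogonal weights for $n\ge3$, or a number of outputs that grows with $m$.

\section{Appendix}

\subsection{Proof of the interpolation bound}\label{app:interp}

Guerra's interpolation \cite{Guerra} has no definite sign in this model. We follow Mourrat's idea \cite{Mourrat} of adding hierarchical external fields and working at a point where they are extremal; see \cite{CM,OpenAI} for related approaches to linear perceptrons. The argument below is self-contained and does not use ultrametricity.

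\paragraph{Nested averages.}
Let $\cF_j$ be generated by the levels up to $j$, with $\cF_{-1}$ trivial. Let $\tE$ be the expectation with density
\begin{equation}\label{eq:density}
\prod_{j=0}^{k+1}e^{x_j(H_j-H_{j-1})}=\exp\Big(H_{k+1}-x_0\sum_{\ell=-1}^kH_\ell\Big).
\end{equation}
Variances below refer to $\tE$. Let $\tE^\ell$ refer to two replicas, marked by superscripts $1$ and $2$, that share the levels up to $\ell$ and are conditionally independent given $\cF_\ell$.

If $H_{k+1}$ depends on a parameter, differentiating \eqref{eq:nested} gives $H_j'=\tE[H_{k+1}'|\cF_j]$ and $H_{j-1}''=\tE[H_j''|\cF_{j-1}]+x_j\operatorname{Var}(H_j'|\cF_{j-1})$. If the dependence is affine, it follows that
\begin{equation}\label{eq:var}
H_j''\ge x_0\operatorname{Var}(H_{k+1}'|\cF_j).
\end{equation}
For a standard Gaussian $z$ at level $j$, integration by parts in \eqref{eq:density} gives
\begin{equation}\label{eq:ibp}
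\tE[z\psi]=\tE[\partial_z\psi+\psi\,\partial_zH_{k+1}]-x_0\sum_{\ell=j}^k\tE^\ell\big[\psi^1(\partial_zH_{k+1})^2\big],
\end{equation}
where the last superscript is a replica index. The same holds conditionally on $\cF_{j-1}$.

\paragraph{External fields.}
Place all $\chi^r$ and $f_r$ at level $0$, and $U$ at level $k+1$. At each level $0\le j\le k$ place a standard Gaussian $z_j\in\R^{n\times m}$. For $n\times n$ matrices $s=(s_0,\dots,s_k)$ let $v_j=s_js_j^\T$ and $y_j=\sqrt m\sum_{i\le j}s_iz_i$. Let $\Psi_r(s)$ be the nested average of
\[
H_{k+1}=\sum_{r'\le r}f_{r'}(U\chi^{r'}U^\T)+\langle y_k,U\rangle .
\]
Put
\[
\Theta_j=1_n-x_0\sum_{\ell=j}^k\sq_\ell=\Lambda_j+x_j\sq_j=\Lambda_{j-1}+x_j\sq_{j-1}.
\]
For $0<\epsilon<1$ define
\[
\pi(s)=\frac12\sum_{j=0}^k\big[\tr(v_j\Theta_j)+\epsilon(\tr v_j-\ln\det v_j)\big],\qquad
\mathcal M_r=\sup_s[\Psi_r(s)-m\pi(s)].
\]
Below, $o(1)$ refers to $m\to\infty$ at fixed $k,\sq,\epsilon$, and is uniform in $r$.

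\paragraph{Step 1: no patterns.}
We show that, uniformly in $s$,
\begin{equation}\label{eq:start}
\Psi_0(s)-\frac m2\sum_j\tr(v_j\Theta_j)\le mS(\sq)+o(m).
\end{equation}
An $n\times m$ matrix $G$ with independent $N(0,1/m)$ entries can be written $(GG^\T)^{1/2}U$ with independent factors. Here $\E(GG^\T)^{1/2}=a1_n$, with $a\le1$ and $a\to1$. For $D\succ0$, apply Jensen's inequality, given $U$, to the Gaussian integral
\[
\E\exp\Big(\frac{\langle y,G\rangle}a-\frac m2\tr\big[(a^{-2}D-1_n)GG^\T\big]\Big).
\]
This yields
\[
\ln\int e^{\langle y,U\rangle}dU\le\frac m2\big[a^{-2}\tr D-n-\ln\det D\big]+\frac1{2m}\tr(y^\T D^{-1}y).
\]
Let $D_j=\Lambda_{-1}^{-1}+\sum_{0\le i\le j}x_iv_i$ and take $D=D_k$. The Gaussian integration at level $j$ replaces $D_j$ by $D_{j-1}$ in the quadratic term and adds $\frac m{2x_j}\ln(\det D_j/\det D_{j-1})$. The last two expressions for $\Theta_j$ give
\[
\sum_j\tr(v_j\Theta_j)=\tr(D_k\sq_k)+\sum_j\frac{\tr(D_j\Lambda_j)-\tr(D_{j-1}\Lambda_{j-1})}{x_j}.
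\]
Put $h_j=\tr(D_j\Lambda_j)-n-\ln\det(D_j\Lambda_j)\ge0$, so that $h_{-1}=0$. Since $\Lambda_k=1_n-\sq_k$, the left side of \eqref{eq:start} is at most
\[
mS+\frac m2\Big[\ln\det\Lambda_k+(a^{-2}-1)\tr D_k-\sum_{j=0}^k\Big(\frac1{x_j}-\frac1{x_{j+1}}\Big)h_j\Big].
\]
As $\det\Lambda_k\le1$ and $\tr D_k\le C_\sq(1+h_k)$, this proves \eqref{eq:start}. In particular $\mathcal M_0\le mS+o(m)$. Since $\Psi_r\le\Psi_0$, the $\epsilon$-term in $\pi$ ensures that each $\mathcal M_r$ is attained, with all $s_j$ invertible.

\paragraph{Step 2: overlaps at a maximizer.}
Fix $r\ge1$ and a maximizer $s$. Let $\mu_\ell=\tE[U|\cF_\ell]$ and $\bar\sq_\ell=\tE\mu_\ell\mu_\ell^\T$ for $0\le\ell\le k+1$. This defines a path. By \eqref{eq:ibp},
\begin{equation}\label{eq:zU}
\tE[z_jU^\T|\cF_{j-1}]=\sqrt m\,s_j^\T(1_n-K_j),\qquad K_j=x_0\sum_{\ell=j}^k\tE[\mu_\ell\mu_\ell^\T|\cF_{j-1}].
\end{equation}
So stationarity in $s_j$ reads $1_n-\tE K_j=\Theta_j+\epsilon(1_n-v_j^{-1})$. It implies
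\begin{equation}\label{eq:first}
v_j\succeq\frac\epsilon21_n,\qquad x_0\sum_{\ell=j}^k(\bar\sq_\ell-\sq_\ell)\succeq-\epsilon1_n .
\end{equation}
We claim that the overlap $R=U^1(U^2)^\T$ satisfies
\begin{equation}\label{eq:conc}
x_0\sum_{\ell=0}^k\tE^\ell|R-\bar\sq_\ell|\le C_nk^{-1/2}+o(1).
\end{equation}
Let $d_\ell=\tr(\bar\sq_{\ell+1}-\bar\sq_\ell)=\tE|\mu_{\ell+1}-\mu_\ell|^2$, so that $\sum_\ell d_\ell\le n$.

At the maximizer, the Hessian of $\Psi_r$ is at most that of $m\pi$, which is $O(m)$ by \eqref{eq:first}. By \eqref{eq:var}, the entries of $z_jU^\T$ have variance $O(1)$. By \eqref{eq:zU} and \eqref{eq:first}, those of $K_j$ have variance $O(1/m)$. Subtracting $\tE[K_{j+1}|\cF_{j-1}]$ from $K_j$, with $K_{k+1}=0$, we find that $\tE[\mu_j\mu_j^\T|\cF_{j-1}]=\bar\sq_j+o(1)$ in $L^2$. For $j=\ell+1$, this matrix exceeds $\mu_\ell\mu_\ell^\T$ by a positive semidefinite matrix of mean trace $d_\ell$. Hence
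\begin{equation}\label{eq:mumu}
\tE|\mu_\ell\mu_\ell^\T-\bar\sq_\ell|\le2d_\ell+o(1)\qquad(\ell<k).
\end{equation}

Next let $1\le j\le k$, and regard $H_j$ as a convex function of $y_j\in\R^{nm}$, with gradient $\mu_j$. Given $\cF_{j-1}$, the density $e^{-\mathcal W}$ of $y_j$ is proportional to a Gaussian density times $e^{x_jH_j}$. By \eqref{eq:first}, $\nabla^2\mathcal W\preceq2/(\epsilon m)$. For a unit vector $e$, two integrations by parts give, conditionally on $\cF_{j-1}$,
\[
\tE\,\partial_e^2H_j=\tE[\langle e,\mu_j\rangle\partial_e\mathcal W]\le\big(n\,\tE(\partial_e\mathcal W)^2\big)^{1/2}=\big(n\,\tE\,\partial_e^2\mathcal W\big)^{1/2}\le\Big(\frac{2n}{\epsilon m}\Big)^{1/2}.
\]
By \eqref{eq:var}, the conditional covariance of $U-\mu_j$ given $\cF_{j-1}$ therefore has operator norm $o(1)$. Under $\tE^\ell$ with $\ell<k$, conditional independence now gives $R=\mu^1_{\ell+1}(\mu^2_{\ell+1})^\T+o(1)$ in $L^2$. All $\mu_j$ have operator norm at most $1$, so
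\[
\tE^\ell|R-\mu_\ell\mu_\ell^\T|\le2\sqrt{d_\ell}+o(1).
\]
Together with \eqref{eq:mumu} and $\sum_{\ell<k}\sqrt{d_\ell}\le\sqrt{kn}$, this proves \eqref{eq:conc}. The term $\ell=k$ contributes only $O(1/k)$.

\paragraph{Step 3: removing one pattern.}
Keep $s$ fixed, and let $\Gamma_j$ be the Gaussian matrices of the path $\bar\sq$. Replace the argument of $f_r$ by $\sqrt t\,U\chi^rU^\T+\sqrt{1-t}\,\Gamma_{k+1}$. The nested average is $\Psi_r(s)$ at $t=1$. At $t=0$ it is $\Psi_{r-1}(s)+V(\bar\sq)$, by independence. Let $A=\nabla f_r$. By \eqref{eq:ibp}, the derivative in $t$ is
\[
-x_0\sum_{\ell=0}^k\tE^\ell_t\big[\tr(A^1RA^2R^\T)-\tr(A^1\bar\sq_\ell A^2\bar\sq_\ell)\big].
\]
The one-replica terms have cancelled because $UU^\T=\bar\sq_{k+1}=1_n$. Changing $t$ changes each $H_j$ by at most $\|f\|_\infty$. By \eqref{eq:density} and its conditional version, the law $\tE^\ell_t$ has density at most $e^{4\|f\|_\infty}$ with respect to $\tE^\ell_1$. So \eqref{eq:conc} gives
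\[
\mathcal M_r-\mathcal M_{r-1}\le\Psi_r(s)-\Psi_{r-1}(s)\le V(\bar\sq)+Ck^{-1/2}+o(1).
\]

To compare $V(\bar\sq)$ with $V(\sq)$, let $\sq^t=(1-t)\sq+t\bar\sq$. In the nested average that defines $V(\sq^t)$, put $M_\ell=\tE[\nabla f|\cF_\ell]$ and $\mathsf p_\ell=\tE[M_\ell\sq^t_\ell M_\ell]$. Since $M$ is a martingale, $0=\mathsf p_{-1}\preceq\mathsf p_0\preceq\dots\preceq\mathsf p_k$. Gaussian differentiation as above, summation by parts and \eqref{eq:first} give
\[
\frac d{dt}V(\sq^t)=-2x_0\sum_{\ell=0}^k\tr\big(\mathsf p_\ell(\bar\sq_\ell-\sq_\ell)\big)
=-2\sum_{j=0}^k\tr\Big((\mathsf p_j-\mathsf p_{j-1})\,x_0\sum_{\ell=j}^k(\bar\sq_\ell-\sq_\ell)\Big)\le2\epsilon\tr\mathsf p_k .
\]
Thus $V(\bar\sq)\le V(\sq)+C\epsilon$.

\paragraph{Step 4: conclusion.}
Summing over $r$ gives
\[
\mathcal M_p\le mS(\sq)+pV(\sq)+Cp(k^{-1/2}+\epsilon)+o(m).
\]
Let $s^\epsilon_j=\sqrt\epsilon\,1_n$. The function $\Psi_p$ is convex and even, so $\Psi_p(0)\le\Psi_p(s^\epsilon)\le\mathcal M_p+m\pi(s^\epsilon)$. Moreover $\pi(s^\epsilon)\to0$ as $\epsilon\to0$. Finally $\Psi_p(0)=x_0^{-1}\ln\E\cZ^{x_0}$, where $\cZ$ is the integral in Lemma \ref{lem:interp}. Choosing $\epsilon$ small and applying Markov's inequality proves the lemma. \qed

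\subsection{Correction of the remaining errors}\label{app:round}

We prove Theorem \ref{thm:margin}(a). By continuity of $\kappa_*$, choose $\epsilon,\eta>0$ with $\kappa+3\eta<\kappa_*(\alpha/(1-n\epsilon))$. Set aside disjoint blocks $\mathcal B_1,\dots,\mathcal B_n$ of $\lfloor\epsilon m\rfloor$ input coordinates. On the other coordinates, apply Proposition \ref{prop:alg} to the loss $(\kappa+3\eta-x)_+^2$, for which $E_*=0$. This gives orthonormal $w_1,\dots,w_n$ with readouts $Q^r_{ij}$ and mean loss at most $\tau^2$, for any prescribed $\tau>0$.

Fix $\delta\in(0,1)$ and put $z_1=0$. For $j=2,\dots,n$ in turn, we seek $z_j$ supported on $\mathcal B_j$ with $|z_j|\le\delta$ and
\[
\zeta^r_{ij}(w_i+z_i)^\T\chi^r(w_j+z_j)\ge\kappa+\eta\qquad(i<j,\ r\le p).
\]
The corrected rows stay orthogonal. After division by $|w_i+z_i|\in[1,2]$, the constraints form a linear system $Az_j\ge d$, with
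\[
d_{ri}=\frac{\kappa+\eta-\zeta^r_{ij}Q^r_{ij}-\zeta^r_{ij}z_i^\T\chi^rw_j}{|w_i+z_i|}.
\]
No entry with an index in $\mathcal B_j$ has been used so far. Hence $A$ is standard Gaussian and independent of $d$. The construction of $z_i$ did not use the $\mathcal B_i$-part of $\chi^rw_j$. So, given $z_i$, the variables $z_i^\T\chi^rw_j$, $r\le p$, are independent $N(0,|z_i|^2)$.

If the system has no solution with $|z|\le\delta$, the minimax theorem gives a unit vector $y\ge0$ with $\max_{|z|=\delta}y\cdot(Az-d)<0$. We use Gordon's inequality \cite{Gordon} in the form of \cite{TOH}. For compact index sets, continuous $\psi$ and independent standard Gaussian vectors $g,g'$, it states that
\[
\mathbb P\Big(\min_y\max_z[y^\T Az+\psi(y,z)]<0\Big)\le2\,\mathbb P\Big(\min_y\max_z\big[|y|\,g'\!\cdot z+|z|\,g\cdot y+\psi(y,z)\big]\le0\Big).
\]
So the probability of failure is at most $2\,\mathbb P(\delta|g'|\le|(d-\delta g)_+|)$, where $|g'|^2\sim\epsilon m$. Entrywise,
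\[
(d_{ri}-\delta g_{ri})_+\le(\kappa+3\eta-\zeta^r_{ij}Q^r_{ij})_++(|z_i^\T\chi^rw_j|-\eta)_++(2\delta|g_{ri}|-\eta)_+ .
\]
Therefore w.h.p.\ $|(d-\delta g)_+|^2\le Cm[\tau^2+\E(2\delta|Z_1|-\eta)_+^2]$, with $C$ depending only on $n$ and $\alpha$. The expectation is $o(\delta^2)$ as $\delta\to0$. Choosing first $\delta$ and then $\tau$ small makes this bound less than $\delta^2\epsilon m/2$.

Each system is thus feasible w.h.p. It is convex, and can be solved to accuracy $\eta/2$ in polynomial time. Normalizing the rows multiplies each readout by a factor in $[(1+\delta^2)^{-1},1]$. For small $\delta$ the resulting margin is at least $\kappa$. \qed

\end{document}
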